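# Evanescent fields and the zero temperature limit of the Sourlas code system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero temperature decoding of a regular Sourlas code leaves ties, which evanescent cavity fields break by counting ground states. We ask whether these fields are really a small correction, and answer at the level of density evolution on the binary symmetric channel. When the law of the hard messages converges to a nontrivial limit, we attach to it an explicit number $\Lambda$. For $\Lambda>1$ the evanescent fields grow exponentially on a positive fraction of the bits. For $\Lambda<1$ they stay bounded in mean, provided that the interactions are two-body or the limit has no null messages. For $\pm1$ initial messages of sufficient bias, this locates the onset of divergence for every code of even bit degree. The critical flip rates of the two-body and three-body codes of rate $1/2$ are $1/8$ and approximately $0.11024$. Two further results hold for two-body codes with biased $\pm1$ initial messages. First, entropic tie-breaking never lowers the overlap, for any noise level, number of iterations or cutoff. Second, for even bit degree there is an interval of flip rates on which the overlap of warning propagation tends to zero, while the time-averaged overlap at every small positive temperature exceeds a constant independent of the temperature.

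## I. INTRODUCTION

Shannon's theorem determines how much noise a code of given rate can tolerate [1], but leaves open how the receiver should find the message efficiently. Sourlas made this a problem of statistical physics by transmitting products of message bits, which the receiver treats as the couplings of a spin glass [2]. Codes of this kind with finite rate were later analysed with the replica method [3]. The bit error rate is smallest at the Nishimori temperature [4], which depends on the noise level. Decoding at zero temperature needs no such knowledge. It is carried out by warning propagation (WP), whose fields are integers and may therefore vanish.

Huang and Zhou [5] proposed to break these ties with the term of first order in the temperature. Their evanescent cavity fields propagation (ECFP) performed better than WP in simulations. They also saw some evanescent fields diverge as the noise increased, and removed the difficulty with a cutoff. This suggests a question: **is the entropic term really a correction to zero temperature decoding?** One would like to know when it stays finite, whether its effect always has the right sign, and whether an arbitrarily small temperature can change the range of noise in which decoding works.

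The closest earlier work concerns the stability of integer fields on the Bethe lattice. Kwon and Thouless [6] found an instability towards real-valued fields and studied the resulting phase diagram variationally. Mézard and Parisi [7] noted that small corrections to integer fields are amplified in the unbiased spin glass. Castellani, Krzakala and Ricci-Tersenghi [8], following Ref. [9], computed the linear instability towards replica symmetry breaking for two-body interactions. The matrix in Eq. (5) below is a direct many-body extension of theirs. More recently, Sommers and Huse [10] discussed entropic instabilities of valleys in an LDPC code. These works use the cavity method or numerics. Rigorous results are available near the paramagnetic phase boundary [11] and for recursive majority decisions [12].

A linear instability does not settle our question. Evanescent fields of opposite signs cancel, and the recursion saturates, so one must still exclude a stationary law with rapidly decaying tails. Nor does any optimality principle fix the sign of the entropic effect, since zero temperature lies off the Nishimori line.

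We prove three theorems. Theorem 1 assumes that the WP law converges to a nontrivial limit. It shows that the instability forces exponential divergence, and that strict stability implies boundedness if the code is two-body or the limit has no null messages. Theorem 2 shows that ECFP is never worse than WP for two-body codes. Theorem 3 shows that, for two-body codes of even bit degree, every sufficiently small positive temperature gives a positive time-averaged overlap up to a fixed distance beyond the WP threshold. The last two theorems assume biased $\pm1$ initial messages.

Section II defines the model, and Sec. III collects the cavity equations. The theorems are stated, proved and discussed in Sec. IV. Section V lists what remains open.

## II. MODEL

The message consists of $N$ Ising spins. Each transmitted bit is the product of $K\ge2$ of them, and each message bit enters $C\ge3$ products. The factor graph is otherwise random, and the rate is $R=K/C$. The channel flips each transmitted bit with probability $p\in(0,1/2)$. After a gauge transformation the message is the all-one configuration and

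$$\mathcal H=-\sum_aJ_a\prod_{i\in\partial a}\sigma_i, \tag{1}$$

where the $J_a=\pm1$ are independent with mean $\theta=1-2p$. We write $d=C-1$ and $k=K-1$.

Unless stated otherwise, the initial check-to-bit messages are independent, equal to $\pm1$, and have mean $m_I\in(0,1)$. We let $N\to\infty$ at a fixed number $t$ of parallel iterations. The graph is then locally a tree, so the recursions below describe the decoders exactly [13].

The letters $c$ and $A$ denote positive constants that may change from line to line. We write $X\succeq Y$ for stochastic domination and $W$ for the Wasserstein distance of order one. We set $x^\pm=\max(\pm x,0)$ and $\operatorname{sgn}0=0$.

## III. CAVITY METHOD

### A. Finite temperature decoding

Let $u_t$ be the cavity bias after $t$ iterations at inverse temperature $\beta$. A cavity field $h$ is a sum of $d$ independent copies of $u_t$. With independent fields $h_1,\dots,h_k$,

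$$u_{t+1}=J\,g_\beta(h_1,\dots,h_k),\qquad \tanh\beta g_\beta=\tanh\beta\prod_j\tanh\beta h_j. \tag{2}$$

One iteration thus has $kd$ inputs. The local field $H_t$ is a sum of $C$ independent copies of $u_t$, and the overlap is $m_t(\beta)=\mathbb E\operatorname{sgn}H_t$.

Write each factor in Eq. (2), up to sign, as $(1-z)/(1+z)$. Multiplying two factors gives the parameter $(z+z')/(1+zz')\le z+z'$. Hence

$$|g_\beta|\le\min(1,|h_1|,\dots,|h_k|),\qquad e^{-2\beta|g_\beta|}\le e^{-2\beta}+\sum_je^{-2\beta|h_j|}. \tag{3}$$

### B. Zero temperature decoding

By Eq. (3), $g_\beta$ is uniformly within $(\log K)/2\beta$ of

$$g_\infty=\min(1,|h_1|,\dots,|h_k|)\prod_j\operatorname{sgn}h_j, \tag{4}$$

which is 1-Lipschitz in each argument. WP is the recursion at $\beta=\infty$. We denote its biases, the warnings, by $w_t\in\{-1,0,1\}$ and its cavity fields by $I$. We run $u_t$ and $w_t$ on the same tree, with $u_0=w_0$.

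Let $q=(q_{-1},q_0,q_1)$ be a fixed law of WP with $q_0<1$. Since $J$ takes both signs, $q_{\pm1}>0$. If $d$ is even, then also $q_0>0$.

Single out one input $x$, and let all the others have law $q$. Let $S$ be the sum of the $d-1$ warnings added to $x$, and put $\tau=J\prod_{j=2}^k\operatorname{sgn}I_j$. The output is $\tau(x+S)$, truncated to $[-1,1]$. With $\pi_j=\mathbb P(S=j)$ and $\tau_\pm=\mathbb P(\tau=\pm1)$, define

$$\mathsf M=kd\begin{pmatrix}\tau_+&\tau_-\\ \tau_-&\tau_+\end{pmatrix}\begin{pmatrix}\pi_0&\pi_1\\ \pi_{-1}&\pi_0\end{pmatrix}. \tag{5}$$

Its rows and columns refer to the intervals $[0,1]$ and $[-1,0]$. An entry is the mean number of inputs for which $x\mapsto\tau(x+S)$ maps the column interval onto the row interval. All entries are positive. Let $\Lambda$ be the largest eigenvalue. If $q_0=0$, then $\Lambda=kd\,\pi_0$.

### C. Evanescent cavity fields propagation

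At fixed $t$, as $\beta\to\infty$,

$$u=w+\frac{v}{2\beta}+o(1/\beta),\qquad h=I+\frac{r}{2\beta}+o(1/\beta).$$

Here $v_0=0$, and $r$ is the sum of the incoming $v$. Expanding Eq. (2) gives the equations of Ref. [5] for the output $(w',v')$:

$$\begin{aligned}
v'&=-w'\log\Big(1+\sum_{j:|I_j|=1}e^{-I_jr_j}\Big)&&\text{if all }I_j\ne0,\\
\tanh\frac{v'}2&=J\prod_{j:I_j\ne0}\operatorname{sgn}I_j\prod_{j:I_j=0}\tanh\frac{r_j}2&&\text{otherwise.}
\end{aligned} \tag{6}$$

A cutoff $L$ means that each $r_j$ is first truncated to $[-L,L]$.

Let $(I_t^{\rm tot},r_t^{\rm tot})$ be the sum of $C$ independent copies of $(w_t,v_t)$. A tie is the event $I_t^{\rm tot}=0$. At a tie, and without cutoff, $\exp r_t^{\rm tot}$ is the ratio of the numbers of ground states of the tree with root spin $+1$ and $-1$. The ECFP overlap is

$$m_t^{\rm E}=m_t(\infty)+\mathbb E\big[\operatorname{sgn}r_t^{\rm tot};\ I_t^{\rm tot}=0\big]. \tag{7}$$

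## IV. RESULTS AND DISCUSSIONS

### A. Divergence of the evanescent fields

**Theorem 1.** *Let $w_0$ have any law on $\{-1,0,1\}$, and suppose that the law of $w_t$ converges to $q$ with $q_0<1$. No cutoff is applied.*

*(a) Suppose that $\Lambda<1$, and that $K=2$ or $q_0=0$. There is a constant $B$ such that $\sup_t\mathbb E|u_t-w_t|\le B/\beta$ for all large $\beta$, and $\sup_t\mathbb E|v_t|\le2B$.*

*(b) Suppose that $\Lambda>1$. There are $c>0$ and $\gamma>1$ such that, for all large $t$,*

$$\mathbb P\big(I_t^{\rm tot}=0,\ |r_t^{\rm tot}|\ge\gamma^t\big)\ge c.$$

*Moreover, $\limsup_tW(u_t,q)\ge c$ for all large finite $\beta$.*

In case (b), a positive fraction of the bits can be flipped on their trees at no cost in energy. Yet each of them takes one value in all but a doubly exponentially small fraction of the ground states.

**Proof of (a).** Let $D(x,y)\in\mathbb R^2$ list the lengths of the parts of the segment between $x$ and $y$ that lie in $[0,1]$ and in $[-1,0]$. Put $X_t=\mathbb E D(u_t,w_t)$. Its $\ell^1$ norm is $|X_t|=\mathbb E|u_t-w_t|$. Vector inequalities are read componentwise, with scalar terms added to both components.

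At a bit node with inputs $u^{(i)}=w^{(i)}+e_i$,

$$D(h,I)\le\sum_iD(I+e_i,I)+d\sum_{i\ne l}|e_i||e_l|. \tag{8}$$

Indeed, on $[-1,1]$ each component of $x\mapsto D(I+x,I)$ is $x^+$, $x^-$ or zero, and so is subadditive. This proves Eq. (8) when $\sum|e_i|\le1$. Otherwise some $|e_i|$ exceeds $1/d$. Removing the other displacements then costs at most $\sum_{l\ne i}|e_l|$, which the last term covers.

At a check node put $E_j=|D(h_j,I_j)|$ and $\tau_j=J\prod_{l\ne j}\operatorname{sgn}I_l$. Then

$$D(Jg_\infty,w')\le\sum_jD(\tau_jh_j,\tau_jI_j)+\sum_{j\ne l}E_j\big(E_l+\mathbb 1\{I_l=0\}\big). \tag{9}$$

There are three cases.

- If two of the $I_j$ vanish, the indicator terms suffice.
- If some $E_l>1$, replace all other $h_j$ by $I_j$. This costs at most $\sum_{j\ne l}E_j\le\sum_{j\ne l}E_jE_l$.
- Otherwise no nonzero field changes sign. The output then lies between $w'$ and the truncation of $\tau_jh_j$. Here $j$ is the index with $I_j=0$ if there is one, and the index of the largest $E_j$ if not.

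Taking expectations in Eqs. (8) and (9), and using independence, gives

$$X_{t+1}\le\mathsf M_tX_t+A\big(|X_t|^2+\epsilon_t|X_t|+1/\beta\big),$$

where $\mathsf M_t\to\mathsf M$. We have $\epsilon_t=0$ for $K=2$, and $\epsilon_t=\mathbb P(I=0)\to0$ when $q_0=0$.

Let $Y_t$ be the product of $X_t$ with the positive left eigenvector of $\mathsf M$. There are $\lambda<1$ and $t_0$, independent of $\beta$, such that

$$Y_{t+1}\le\lambda Y_t+AY_t^2+A/\beta\qquad(t\ge t_0).$$

For $t\le t_0$, the Lipschitz property gives $Y_t=O(1/\beta)$. Choose a large $B'$ with $\lambda B'+A+1\le B'$. For $\beta\ge AB'^2$, induction gives $Y_t\le B'/\beta$ for all $t$. The bound on $v_t$ follows by letting $\beta\to\infty$. ∎

**Proof of (b).** Let $\Sigma$ be the support of $q$. A *gap* is an interval between consecutive points of $\Sigma$. A *port* $(j,e)$ is an endpoint $j$ of a gap, together with the direction $e=\pm1$ pointing into that gap. There are at most four ports. A message occupies $(j,e)$ at *depth* $x\in(0,1/4]$ if it equals $j+ex$.

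Call a time $t$ *close* if $\mathbb P(|u_t-j|\le\delta)\ge q_j-\delta$ for every $j\in\Sigma$. We work in a run of consecutive close times, omitting the first. We shall take $\delta$ small and then $\beta$ large. The constants $c,A$ depend on neither. Put $\eta=e^{-\beta/2}$.

Suppose that one field entering a check equals $j+ex$, and that the others have modulus at least $1-2d\delta$. By Eq. (3) the output is $\tau(j+ex')$, where $\tau$ is the product of $J$ and the other signs, and

$$x-\eta\le x'\le x+A\delta. \tag{10}$$

*Step 1: three elementary moves.* If all $kd$ inputs are within $\delta$ of 1, the output is within $\eta$ of $J$. So a bias lies within $\eta$ of each of $\pm1$ with probability at least $c$. If $q_0>0$, it also lies in each of $[0,\delta]$ and $[-\delta,0]$ with probability at least $c$, because $J$ takes both signs.

Now prescribe $l\le d$, a sign $e$, and an integer $S$ with $|S|\le l$. If $q_0=0$, require $S\equiv l\pmod2$. With probability at least $c$, a sum of $l$ biases equals $S+Z$ with $|Z|\le d\delta$ and $eZ\ge-d\eta$.

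Use such sums, take the other $k-1$ fields near $d$, and prescribe $J$. Each of the following moves then takes one iteration and costs a constant factor in probability.

- *Transfer.* A bias at depth $x$ in any port produces one in any prescribed port, at depth in $[x-A\eta,x+A\delta]$.
- *Addition.* Use the port $(0,+)$ if $q_0>0$, and $(1,-)$ otherwise. Two independent biases in this port, at depths $x$ and $x'$, produce one in the same port at depth in $[x+x'-A\eta,x+x'+A\delta]$. The other $d-2$ inputs are given $S=0$ or $S=-1$, respectively.
- *Creation.* A field in $[1-d\delta,1+d\eta]$ produces a bias in $(1,-)$ at depth in $[1/(4\beta),A\delta]$. Indeed, Eq. (2) gives depth at least $(\log2-o(1))/2\beta$.

*Step 2: large depths multiply.* Fix $\epsilon>0$ with $\Lambda_\epsilon=(1-\epsilon)^{kd}\Lambda>1$, and put $\epsilon'=\frac\epsilon2\min_\Sigma q_j$. Define the scale

$$s_t=\min\{s\ge1/\beta:\ \mathbb P(\operatorname{dist}(u_t,\Sigma)>s)\le\epsilon'\}.$$

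For $\delta\le\epsilon'/6$ we have $s_t\le\delta$, and $\mathbb P(|u_t-j|\le s_t)\ge(1-\epsilon)q_j$ for $j\in\Sigma$.

Suppose that the scales stay at most $s\le2\delta$ during $n+1$ iterations. A path selects one input at each of the last $n$ iterations. Fix a starting gap, and call the path *open* if two conditions hold at each of its iterations:

1. All other inputs are within $s$ of $\Sigma$.
2. After they are rounded to $\Sigma$, the map $x\mapsto\tau(x+S)$ sends the current gap onto a gap.

Openness is independent of the message entering the path. By the definition of $\Lambda$, the mean number of open paths is at least $c\Lambda_\epsilon^n$.

Along an open path, the rounding errors shift the message by at most $ds$ per iteration. The two ports of a gap point in opposite directions, and so do their images. If these shifts add $Z$ in total to the depth in one port, they therefore add $-Z$ in the other. Thus *every open path has a port whose total shift is nonnegative*.

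Suppose that some port is initially occupied with probability $y$, at depth in $[x,\bar x]$, where $x\ge(nd+2)s$. After one transfer, each port of the starting gap is occupied with probability at least $cy$. Feed every open path through its favourable port.

The selected message stays farther than $s$ from $\Sigma$, while the other inputs do not. The events belonging to different paths are therefore disjoint. By Eq. (10), some port is finally occupied with probability at least $c\Lambda_\epsilon^ny$, at depth in $[x-An\eta,\bar x+An\delta]$. Fix $n$ so that this probability is at least $2y$.

*Step 3: the scale doubles.* We claim that there is $n_*$, independent of $\delta$ and $\beta$, with the following property. If $t,\dots,t+n_*$ belong to the run, then $s_{t'}>2s_t$ for some $t'\in(t,t+n_*]$.

Suppose not, and put $s=2s_t$. If $s_t>1/\beta$, minimality gives $\mathbb P(\operatorname{dist}(u_t,\Sigma)\ge s_t)\ge\epsilon'$. Hence some port is occupied at depth in $[s_t,\delta]$ with probability at least $\epsilon'/8$. If $s_t=1/\beta$, use creation. In both cases we obtain depth at least $s/8$ with probability at least $c$.

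One transfer and a fixed number of additions raise the depth above $(nd+3)s$, with probability still bounded below. A fixed number of applications of Step 2 then raises the probability above 1, a contradiction.

The total number $n_*$ of iterations used depends on neither $\delta$ nor $\beta$. All depths are therefore $O(\delta)$, and stay below $1/4$ when $\delta$ is small. The accumulated loss is $O(\eta)$, which is negligible against $s\ge1/\beta$ when $\beta$ is large. This justifies each use of Steps 1 and 2.

*Step 4: conclusion.* Since $1/\beta\le s_t\le\delta$, every run of close times is finite. At a time that is not close, $W(u_t,q)\ge\delta^2$. This proves the last assertion.

Choose $t_0$ after which the probabilities of $w_t$ are within $\delta$ of those of $q$. For fixed large $t$ and all large $\beta$, every time in $[t_0,t]$ is close. Step 3 gives $t'\in(t-n_*,t]$ with

$$\beta s_{t'}\ge2^{(t-t_0)/n_*-2}.$$

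At time $t'$ some port is occupied at depth at least $s_{t'}$, with probability at least $c$. Transfer this message up to time $t$, and add $d$ biases that cancel its integer part, as in Step 1. We get $\mathbb P(s_{t'}/2\le|H_t|\le1/2)\ge c$. Letting $\beta\to\infty$ proves the first assertion for any $\gamma\in(1,2^{1/n_*})$. ∎

### B. Codes with even bit degree

Let $C$ be even, as it is for every regular code of rate $1/2$. Starting from $\pm1$ messages, the cavity fields of WP are always odd, so no warning vanishes.

Let $\psi(x)$ be the mean of the majority of $d$ independent signs of mean $x$. Then

$$\psi'(x)=\Lambda_0(1-x^2)^{(C-2)/2},\qquad\Lambda_0=\frac d{2^{d-1}}\binom{d-1}{(d-1)/2}. \tag{11}$$

The mean warning obeys $x_{t+1}=\theta\psi(x_t)^k$. This map is increasing, so $x_t$ converges to some $x$, and $\Lambda=k\psi'(x)$.

**Corollary.** *Let $C$ be even, and put*

$$x_*=\sqrt{1-(k\Lambda_0)^{-2/(C-2)}},\qquad p_*=\frac12\Big(1-\frac{x_*}{\psi(x_*)^k}\Big). \tag{12}$$

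*If $m_I\ge x_*$, the conclusions of Theorem 1(a) hold for $p<p_*$, and those of Theorem 1(b) hold for $p>p_*$.*

**Proof.** The function $k\psi'$ is decreasing on $[0,1]$ and equals 1 at $x_*$. If $p<p_*$, the map sends $x_*$ above itself, so $x>x_*$. If $p>p_*$, it sends $x_*$ below itself and has slope less than 1 on $[x_*,1]$. It then has no fixed point there, so $x<x_*$. ∎

For the two regular codes simulated in Ref. [5], Eq. (12) gives:

| $(K,C)$ | $x_*^2$ | $p_*$ |
|---|---|---|
| $(2,4)$ | $1/3$ | $1/8$ |
| $(3,6)$ | $1-2/\sqrt{15}$ | $\approx0.11024$ |

Both values are near $p=0.12$, where ECFP was reported to start losing convergence on single graphs. The second exceeds Shannon's value $0.11003$ by only $2\times10^{-4}$.

### C. Decoding gain from the ground-state entropy

For two-body codes, the divergence never turns the gain of ECFP into a loss.

**Theorem 2.** *Let $K=2$. For all $C\ge3$, $p\in(0,1/2)$, $m_I\in(0,1)$, cutoffs $L\in(0,\infty]$ and times $t$,*

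$$m_t^{\rm E}\ge m_t(\infty).$$

*If the law of $w_t$ converges to $q$ with $q_1>q_{-1}$, then $\liminf_t\,[m_t^{\rm E}-m_t(\infty)]>0$.*

**Proof.** We show by induction that $\lambda=\mathbb P(w=1)/\mathbb P(w=-1)\ge1$ and that, whenever the conditional laws are defined,

$$(v\mid w=j)\succeq(-v\mid w=-j). \tag{13}$$

Both statements hold initially.

A pattern of independent warnings with sum $j$ is $\lambda^j$ times as likely as its negative. So the pattern given $I=j$ has the same law as the negative of the pattern given $I=-j$. Given the pattern, the evanescent biases are independent. Equation (13) therefore implies

$$(r\mid I=j)\succeq(-r\mid I=-j). \tag{14}$$

This holds for any number of summands. It survives the cutoff, which is odd and increasing.

If $I=0$, then $v'=Jr$. Equation (13) for $j=0$ follows from Eq. (14) and $p<1/2$.

If $I\ne0$, then

$$w'v'=-\log\big(1+\mathbb 1\{|I|=1\}e^{-Ir}\big).$$

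This is nondecreasing in $Ir$, and takes its maximum 0 exactly when $|I|\ge2$. Let $Q_\pm$ be its law given $\pm I>0$. Since $\mathbb P(I=j)=\lambda^j\mathbb P(I=-j)$,

$$\mathbb P(I\ge2\mid I>0)\ge\mathbb P(I\le-2\mid I<0). \tag{15}$$

Equations (14) and (15) give $Q_+\succeq Q_-$.

Put $P_\pm=\mathbb P(\pm I>0)$. Given $w'=1$, the law of $w'v'$ mixes $Q_+$ and $Q_-$ with odds $(1-p)P_+:pP_-$. Given $w'=-1$, the odds are the smaller ratio $pP_+:(1-p)P_-$. This proves Eq. (13) for $j=1$, which is equivalent to the case $j=-1$. Finally, $\mathbb Ew'=\theta(P_+-P_-)\ge0$, which completes the induction.

Equation (14), with $C$ summands and $j=0$, shows that the last term of Eq. (7) is nonnegative.

Now suppose that $q_1>q_{-1}$. Both $|I|=1$ and $|I|\ge2$ have positive limiting probability, so Eq. (15) is uniformly strict. For large $t$,

$$\mathbb P(v=0\mid w=1)-\mathbb P(v=0\mid w=-1)\ge c. \tag{16}$$

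Fix a tied pattern $(j_1,\dots,j_C)$ with $j_1=1$. Let it have no zero if $C$ is even, and one zero if $C$ is odd. Its probability is bounded below. Independently for each $i$, couple the two sides of Eq. (13), with $j=j_i$, as $V_i\ge\tilde V_i$.

By Eq. (16), $V_1=0>\tilde V_1$ with probability at least $c$. For the other indices,

$$\mathbb P(V_i\ge0\ge\tilde V_i)=\mathbb P(V_i\ge0)-\mathbb P(\tilde V_i>0)\ge\mathbb P(v=0\mid w=|j_i|).$$

This is bounded below when $j_i=\pm1$. When $j_i=0$ it is also bounded below: $d$ is then even, and balanced inputs with $v=0$ produce $w=v=0$.

Thus $\sum V_i\ge0>\sum\tilde V_i$ with probability at least $c$. Twice the last term of Eq. (7) is the sum, over tied patterns, of their probability times $\mathbb E[\operatorname{sgn}\sum V_i-\operatorname{sgn}\sum\tilde V_i]$. Every term is nonnegative, and one is bounded below. ∎

### D. Decoding beyond the zero temperature threshold

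For $K=2$ and even $C$, WP is recursive majority. By Eq. (11), its overlap tends to zero exactly when

$$p\ge p_c=\tfrac12(1-1/\Lambda_0).$$

This threshold is known [8, 12], and equals $1/6$ for $C=4$. We now show that any small positive temperature carries the decoder a fixed distance past it.

**Theorem 3.** *Let $K=2$ and let $C\ge4$ be even. There are $p_1>p_c$, $c>0$ and $\beta_0$, depending only on $C$, with the following property. For all $p\in[p_c,p_1]$ and $m_I\in(0,1)$, we have $m_t(\infty)\to0$, whereas*

$$\liminf_{n\to\infty}\frac1n\sum_{t<n}m_t(\beta)\ge c\qquad\text{for every }\beta\in[\beta_0,\infty).$$

**Proof.** The constants below are uniform in $m_I$, in large $\beta$, and in $p$ in a fixed compact interval starting at $p_c$.

The function $f=g_\beta$ is odd, increasing and 1-Lipschitz. It is concave on $[0,\infty)$, where $f(x)\ge\frac34\min(x,1)$ for large $\beta$. Put

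$$a_t=\mathbb E|u_t|,\qquad b_t=\mathbb Eu_t,\qquad y_t=\mathbb P(|u_t|\le1/2).$$

Because of the factor $J$, for $t\ge1$ and every set $U$,

$$\mathbb P(u_t\in U)\ge p\,\big[\mathbb P(|u_t|\in U)+\mathbb P(-|u_t|\in U)\big]. \tag{17}$$

*Step 1: the mean controls the overlap.* The relation $u_t\succeq-u_t$ is preserved by independent sums, by $f$ and by $J$. Hence $b_t\ge0$ and $m_t(\beta)\ge0$. There is a coupling $u\ge\tilde u$ of $u_t$ and $-u_t$, with $\mathbb E(u-\tilde u)=2b_t$. It shows that $b_{t+1}\le\mathbb Ef(h)\le db_t$, and that $u_t$ is within distance $b_t$ of its symmetrization.

Suppose that $b_t\ge b>0$. Then $\mathbb P(u-\tilde u\ge b)\ge b/2$. So some multiple $x$ of $b/2$ satisfies $\mathbb P(\tilde u<x<u)\ge b^2/10$. The pair $(-\tilde u,-u)$ is another such coupling, and it straddles $-x$ with the same probability. Using each coupling for half of the $C$ inputs gives

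$$b_t\ge b\quad\Longrightarrow\quad m_t(\beta)\ge(b^2/10)^C. \tag{18}$$

*Step 2: the messages do not collapse.* Put $\nu_t=\mathbb Eu_t^2$, so that $\mathbb Eh^2\ge d\nu_t$. If $|h|>1$, the largest input has modulus at least $1/d$, and $|h|-1$ is at most the sum of the other moduli. Hence

$$(h^2-1)^+\le A\sum_{i\ne l}(u^{(i)})^2|u^{(l)}|.$$

Since also $\min(h^2,1)\ge h^2/d^2$,

$$\nu_{t+1}\ge\tfrac9{16}\max\big(3\nu_t-A\nu_t^{3/2},\ \nu_t/d\big).$$

Thus $\nu_t\ge c$ and $\mathbb P(|u_t|\ge c)\ge c$ for all $t$.

Inputs of a common sign and modulus at least $x$ give an output of modulus at least $\min(2x,3/4)$. Repeating this a bounded number of times, and using $|u_0|=1$ for small $t$, gives $\mathbb P(|u_t|\ge1/2)\ge c$. By Eq. (17), for $t\ge1$,

$$\mathbb P(u_t\le-1/2)\ge c,\qquad\mathbb P(h<-1)\ge c. \tag{19}$$

*Step 3: a measure of bias that survives addition.* Say that a bounded variable $X$ has *tilt* $z\ge0$ if

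$$\mathbb P(X>x)\ge\mathbb E[e^{z|X|};X<-x]\qquad\text{for all }x\ge0. \tag{20}$$

This holds exactly when $X\succeq Y$ for some $Y$ with $\mathbb P(Y\in dy)=e^{zy}\,\mathbb P(-Y\in dy)$. In one direction, the function $\mathbb 1\{y>x\}-e^{-zy}\mathbb 1\{y<-x\}$ is nondecreasing and has mean zero under such a $Y$. In the other, give $Y$ the law of $X$ on the negative axis, the required mirror image on the positive axis, and the remaining mass at zero.

The condition on $Y$ is preserved by independent sums. Therefore so is Eq. (20).

Let $z_t$ be the largest tilt of $u_t$. Integrating Eq. (20) over $x$ gives $b_t\ge z_t\mathbb E(u_t^-)^2$. Hence $z_t\le Ab_t$ for $t\ge1$.

For $x\ge0$ put

$$F(x)=\mathbb P(h>x)-\mathbb P(h<-x),\qquad G_\pm(x)=\mathbb E[f(|h|);\pm h>x].$$

The field $h$ has tilt $z_t$, and $x/f(x)$ is nondecreasing. So

$$F\ge z_t\,\mathbb E[|h|;h<-x]\ge z_t\kappa\,G_-,\qquad\kappa=\frac{\mathbb Eh^-}{\mathbb Ef(h^-)}\in[1,A].$$

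We next bound $G_+$. For $x\ge1$ we have $G_+\le F+G_-/f(1)$. For $x<1$,

$$G_+-G_-=f(x)F(x)+\int_x^\infty F\,df\le F+db_t,$$

and $G_-\ge c$ by Eq. (19). In both cases $G_+\le(1+\epsilon)(G_-+F)$, with $\epsilon=A(b_t+1/\beta)$.

Since $|f|\le1$, the output $Jf(h)$ has tilt $z'$ provided that

$$\theta F\ge(e^{z'}-1)\big[(1-p)G_-+pG_+\big]\qquad\text{for all }x\ge0.$$

It follows that

$$e^{z_{t+1}}-1\ge\frac{\theta z_t\kappa}{(1+\epsilon)(1+z_t\kappa)}. \tag{21}$$

At $t=0$ we have $|h|\ge1$, so the first bound on $G_+$ holds for every $x$. As $z_0>0$, all $z_t$ are positive.

Let $\varepsilon_1,\dots,\varepsilon_d$ be independent uniform signs, and define

$$\Gamma_t=a_t^{-1}\,\mathbb E\Big|\sum_i\varepsilon_i|u_t^{(i)}|\Big|.$$

Replacing the outer absolute value by multiplication with the majority of the $\varepsilon_i$ shows that $\Gamma_t\ge\Lambda_0$. By Step 1,

$$\kappa=\frac{\mathbb E|h|-\mathbb Eh}{a_{t+1}-\mathbb Ef(h)}\ge\frac{\Gamma_ta_t-2db_t}{a_{t+1}}.$$

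For $t\ge1$, Eq. (21) therefore yields

$$z_{t+1}\ge cz_t,\qquad z_{t+1}a_{t+1}\ge\theta\,\Gamma_t\,(1-Ab_t-A/\beta)\,z_ta_t. \tag{22}$$

*Step 4: escape from the $\pm1$ messages.* Under the symmetrized law, a sum $Z$ of $d-1$ inputs satisfies $\mathbb P(|Z|\le1/2)\ge c$. To see this, take balanced signs, with all moduli in one interval of length $1/d$. The sign of $Z$ can be chosen opposite to that of the remaining input. Equation (17) then gives

$$y_{t+1}\ge cy_t\qquad(t\ge1). \tag{23}$$

Also $y_t>0$ eventually. Indeed, $d-1$ inputs can cancel in pairs, so each iteration multiplies the least modulus in the support by at most $f'(0)=\tanh\beta<1$.

Fix $n_1$ with $p_c\Lambda_0^{n_1}>2$. We claim that, for some $\zeta>0$ and all large $\beta$,

$$b_t\le\zeta,\quad a_t\ge1-\zeta\quad\Longrightarrow\quad y_{t+n_1}\ge2y_t. \tag{24}$$

Call a path of length $n_1$ open if, at each iteration, the other inputs lie within $1/(8dn_1)$ of $\pm1$ and have balanced signs. The uniform law on $\pm1$ is fixed at $\beta=\infty$. So the mean number of open paths tends to $\Lambda_0^{n_1}$ as $\zeta$ and $1/\beta$ tend to zero.

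The shifts along an open path have total size at most $1/8$. A message entering with modulus at most $1/4$ thus stays below $3/8$ in modulus. A message entering with modulus in $(1/4,1/2]$ keeps its sign and stays below $5/8$. For one of its two possible signs, the total shift points towards zero. It then leaves with modulus at most $1/2$, since $|f(x)|\le|x|$.

By Eq. (17), an entering message of modulus at most $1/2$ and of the favourable sign has probability at least $py_t$. The events for different paths are disjoint, as in Theorem 1(b). This proves Eq. (24).

*Step 5: a gain away from the $\pm1$ messages.* We claim that there are $n_2$ and $g>0$ such that, when $b_t$ and $1/\beta$ are small enough,

$$a_t<1-\zeta\quad\Longrightarrow\quad\prod_{i<n_2}\Gamma_{t+i}\ge e^g\Lambda_0^{n_2}. \tag{25}$$

Consider first the recursion at $\beta=\infty$, started from a symmetric law with $c\le\mathbb E|u|\le1-\zeta$. Let $\alpha\le\omega$ be the extremes of the support of $|u|$.

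The equality $\Gamma=\Lambda_0$ means that a minority of the inputs almost never outweighs the majority. It therefore forces $(d+1)\alpha\ge(d-1)\omega$. The next law then has

$$\omega'=\min(1,d\omega),\qquad\alpha'\le\tfrac12\big[(d+1)\alpha-(d-1)\omega\big]\le\alpha-(\omega-\alpha).$$

While equality persists, $\omega$ reaches 1 in a bounded number of iterations. After that, $\alpha$ falls by at least $\zeta$ at each iteration. Equality must therefore fail within a bounded number $n_2$ of iterations.

These initial laws form a compact set, on which the product in Eq. (25) is continuous. Its minimum is thus strictly above $\Lambda_0^{n_2}$. Over $n_2$ iterations, the actual laws stay within $A(b_t+1/\beta)$ of the symmetric zero temperature ones. This proves Eq. (25).

*Step 6: combining the estimates.* For $\chi>0$ put

$$\Phi_t=\log(z_ta_t)+\chi\log y_t.$$

This is bounded above, and finite from some time on. Fix a small $b\le\zeta$. Divide the later times into consecutive blocks, according to the state at the first time $t$ of each block. Since $b_{t+i}\le d^ib_t$, Eqs. (22)–(25) give the following bounds, in which $A$ does not depend on $b$ or on $\chi\le1$.

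| State at time $t$ | Block length | Lower bound on the change of $\Phi$ |
|---|---|---|
| $b_t>b$ | $1$ | $-A$ |
| $b_t\le b$, $a_t\ge1-\zeta$ | $n_1$ | $n_1\log(\theta\Lambda_0)+\chi\log2-A(b+1/\beta)$ |
| $b_t\le b$, $a_t<1-\zeta$ | $n_2$ | $n_2\log(\theta\Lambda_0)+g-A\chi-A(b+1/\beta)$ |

Choose $\chi$ with $A\chi\le g/2$. Recall that $\theta\Lambda_0=1$ at $p_c$. We can then choose $p_1-p_c$, $b$ and $1/\beta_0$ so small that the last two bounds exceed a positive constant.

Since $\Phi$ is bounded above, blocks of the first kind occupy a set of times of lower density at least $c$. At these times Eq. (18) bounds the overlap below. At all other times the overlap is nonnegative. ∎

## V. CONCLUSIONS AND FUTURE PERSPECTIVES

For codes of even bit degree with sufficient initial bias, the entropic term is a uniformly small correction below the flip rate in Eq. (12), and diverges exponentially above it. For two-body codes, its effect on the overlap is nonnegative on both sides of this point. For two-body codes of even bit degree, the limits of zero temperature and infinitely many iterations do not commute. On an interval of flip rates WP loses the message, while every small positive temperature retains a finite time-averaged overlap with it.

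These statements concern the iterative decoders, and make no claim about the exact ground states of the whole graph. Theorem 1 leaves open the point $\Lambda=1$. It also leaves open boundedness for $K\ge3$ with $q_0>0$, where two null fields can act together at a check. We have not proved Theorem 2 for $K\ge3$.

Theorem 3 gives no numerical value for $p_1$, and makes no comparison with WP started with some null messages. It would be interesting to extend it to odd $C$, and to decide whether ECFP itself can keep a nonzero overlap beyond $p_c$.
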